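# The Cost of Knowing What Was Sent: Round Bounds for Dining Cryptographers-based Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaum's two-phase protocol uses $2n$ rounds of the Dining Cryptographers protocol for anonymous broadcast among $n$ agents, but does not guarantee delivery. The paper determines what it costs to do better. We consider arbitrary adaptive protocols built from binary rounds, in which the agents have independent initial states and may run different programs. Suppose that the number of agents holding the message 1 must become known with certainty, and that any two agents must be indistinguishable to the coalition of all the others. Then the optimal expected number of rounds is $\frac12 n\log_2 n\pm O(n\log\log n)$. For slot protocols that are untraceable by every coalition, with $cn$ expected rounds and $n$ large relative to $c$, the least expected fraction of agents left without a slot of their own is $\Theta(4^{-c})$. Chaum's reservation scheme leaves $\Theta(1/c)$. A further bound, which needs anonymity only against an outside observer, shows that protocols with linearly many rounds that never risk a conflict must keep almost all agents silent.

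## 1 Introduction

Abstraction allows a protocol to be studied through the service that it provides. Al-Bataineh and van der Meyden [1] show that a round of Chaum's Dining Cryptographers (DC) protocol [4] may be replaced by a trusted party that announces the exclusive-or of the agents' bits, without affecting what the agents know. They apply this to Chaum's two-phase protocol, in which $n$ rounds are used to reserve slots and $n$ more to transmit in them.

Their analysis exposes a weakness. One request for a slot and three requests give the same round result. In the *speculative* version of the protocol, an agent transmits unless it knows of a conflict, and messages are lost. In the *conservative* version, an agent transmits only when it knows that there is no conflict, and they observe that it would then hardly ever transmit. One may hope that a better reservation phase would remove the dilemma, perhaps by exploiting the fact that the agents have distinct names.

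The contribution of this paper is to show that the dilemma cannot be removed in $O(n)$ rounds. We allow any adaptive protocol built from binary DC rounds, with a different program for each agent. The agents follow the protocol, and their initial states are independent. We count expected rounds, take logarithms to base 2, and prove the following.

1. Suppose that each agent holds a random bit, and that a swap of the bits of two agents must be statistically undetectable by all the others together. Making the number of 1's known with certainty takes $\frac12n\log n-O(n\log\log n)$ rounds (Theorem 1). The protocol need not use slots. Without anonymity, $n$ rounds suffice.

2. Suppose that a slot protocol is untraceable by every coalition and uses $cn$ rounds. For $n$ large relative to $c$, it leaves an expected fraction $\Omega(4^{-c})$ of the agents without a slot of their own (Corollary 2).

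3. Suppose that a conservative slot protocol uses $O(n)$ rounds, and that an outside observer can guess a random agent's slot with probability at most $n^{-\Omega(1)}$. Then only an expected fraction $O(1/\log n)$ of the agents transmit (Corollary 1).

All three bounds are attained, the first up to its lower-order term and the others up to constant factors, by versions of one simple protocol (Theorem 3).

The closest earlier result is Sağlam's lower bound for parity decision trees [8], which bears on agents that all run the same program. Our proofs borrow from it the idea of comparing a run with one that has two extra participants. Once the programs may differ, there is no obstacle to counting as such, and the factor $\log n$ has to be derived from anonymity. This is the main work of the paper.

The paper is organized as follows. Section 2 defines the protocols and Section 3 the requirements placed on them. Section 4 proves the information inequality on which the lower bounds rest. It is applied to arbitrary protocols in Section 5 and to slot protocols in Section 6. Section 7 gives the matching protocol. Related work is discussed in Section 8, and Section 9 concludes.

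## 2 Dining Cryptographers-based Protocols

Let $\mathit{Agt}=\{1,\dots,n\}$, with $n\ge2$. Agent $j$ has an initial local state $X_j$, consisting of a message bit $b_j$ and all the coins that it will use. The states $X_1,\dots,X_n$ are independent. We write $X_T$ for $(X_j)_{j\in T}$.

A *protocol* consists of a prefix-free set of binary strings, called *transcripts*, and a measurable function $f_j$ for each agent. When the results so far form the string $s$, agent $j$ contributes the bit $f_j(X_j,s)$, and the exclusive-or of the contributions is announced. The protocol stops when the results form a transcript, which we denote by $R$. Its *cost* is $k=\mathbb E|R|$, assumed finite. Since transcripts are prefix-free, $H(R)\le k$.

Each round is an instance of the abstract protocol $DC^a$ of [1]. As in the abstraction theorem of that paper, the keys of the concrete protocol are not used outside their own round. A coalition sees at least as much in the concrete protocol as in the abstract one, so our lower bounds apply to both. With a complete key-sharing graph it learns no more [4, Section 1.4], so the upper bounds apply to both as well.

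The other communication actions of [1] can be simulated at one round per bit. For a broadcast, only the sender contributes. For a private message, the sender contributes the bit and the receiver contributes a fresh fair coin. Thus the lower bounds cover these actions too, provided that each bit counts towards $k$.

For a transcript $r$ and a local state $x$ of agent $j$, let $a_j^r(x)\in\mathbb F_2^{|r|}$ list the contributions that $j$ would make in response to the proper prefixes of $r$. By induction on the rounds,

$$x_1,\dots,x_n\text{ produce the transcript }r\quad\text{iff}\quad \sum_j a_j^r(x_j)=r. \tag{1}$$

Sums of vectors are over $\mathbb F_2$ throughout. We write $V_j=a_j^R(X_j)$ for the actual contributions of $j$.

By (1), the event that $R=r$ and $\sum_{j\in T}V_j=z$ is the intersection of a condition on $X_T$ and a condition on $X_{\mathit{Agt}\setminus T}$. Hence

$$X_T\text{ and }X_{\mathit{Agt}\setminus T}\text{ are independent given }\Big(R,\sum_{j\in T}V_j\Big). \tag{2}$$

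## 3 Knowledge and Anonymity Specifications

We consider two kinds of specification. The first says nothing about how the protocol works, and the second concerns protocols that use slots.

**The tally.** Here the message bits are uniform and independent of the coins. The *tally* is the number of agents with $b_j=1$. A transcript is *conclusive* if all runs that produce it have the same tally. The tally is then common knowledge. Any protocol that publishes all the messages, in whatever order, has only conclusive transcripts. Let $p$ be the probability that $R$ is conclusive.

For $i\ne j$, let $\varepsilon_{ij}$ be the total variation distance between the distributions of $(R,X_{\mathit{Agt}\setminus\{i,j\}})$ given $(b_i,b_j)=(0,1)$ and given $(b_i,b_j)=(1,0)$. The *anonymity defect* $\varepsilon$ is the average of the $\varepsilon_{ij}$. Intuitively, $\varepsilon=0$ is Chaum's guarantee that two agents remain anonymous even when everyone else colludes.

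**Slots.** In a *slot protocol*, some rounds are designated as slots, on the basis of the results that precede them, and each agent transmits in at most one slot. The remaining rounds may be used in any way. We study the case in which every agent has the message 1. Thus each agent $j$ contributes 1 in at most one slot. We denote this slot by $\sigma_j$ and say that $j$ *holds* it. If there is no such slot, $\sigma_j=\bot$.

For a uniformly random agent $i$, define:

- $q$, the probability that $i$ is the sole holder of a slot;
- $\delta$, the probability that $i$ holds a slot with at least three holders;
- $\gamma_t$, the probability that a uniformly random set $T$ of $t$ other agents, guessing optimally from $(R,X_T)$, names a slot that $i$ holds.

In particular, $\gamma_0$ measures the success of an outside observer. We call $1-q$ the *loss rate*, and note that $\delta\le1-q$.

A slot protocol is *conservative* if no slot ever has two holders. This is the case when an agent transmits only if it knows that its slot is free of conflict. A slot protocol is *untraceable* if, for every $T$, the variables $\sigma_i$ with $i\notin T$ all have the same distribution given $(R,X_T)$. This holds, for example, when the agents use the same program and the same distribution of coins.

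**Example 1.** Run the speculative two-phase protocol with $M$ slots and uniformly random requests. It is untraceable, has cost $2M$, and has loss rate $1-(1-1/M)^{n-1}$. At cost $cn$ the loss rate tends to $1-e^{-2/c}$, which is of order $1/c$ for large $c$.

## 4 An Inequality for Three Blocks of Agents

Fix an agent $i$. For a set $B$ of other agents, possibly empty, put

$$Z_B=V_i+\sum_{j\in B}V_j,\qquad \ell(i,B)=I(X_i;R,Z_B).$$

Intuitively, $\ell(i,B)$ is what leaks about $i$ when only the agents in $B$ provide cover for it. Since $H(Z_B\mid R)\le k$, all the information quantities below are finite. Let $\ell_m$ be the average of $\ell(i,B)$ over all $i$ and all $B$ of size $m$.

**Lemma 1.** $\sum_{m=0}^{n-1}\ell_m\le k$.

*Proof.* Let $T=\mathit{Agt}\setminus(B\cup\{i\})$. Then $Z_B=R+\sum_{j\in T}V_j$ is a function of $(R,X_T)$. Since $X_i$ is independent of $X_T$, we get $\ell(i,B)\le I(X_i;R\mid X_T)$.

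Order the agents, and for each $i$ let $T$ be the set of its predecessors. By the chain rule, these upper bounds sum to $H(R)\le k$. Averaging over all orders gives the result. ∎

A *split* is a partition of $\mathit{Agt}\setminus\{i\}$ into three blocks $J,L,U$, any of which may be empty. Since $3V_i=V_i$, we have

$$Z_J+Z_L+Z_U=R. \tag{3}$$

This identity uses the fact that the rounds are binary. It makes the leaks subadditive, however the protocol reacts to earlier results.

**Lemma 2.** For every split,

$$I(X_i;R,Z_J,Z_L,Z_U)\le \ell(i,J)+\ell(i,L)+\ell(i,U).$$

*Proof.* Write $Z=(Z_J,Z_L,Z_U)$. For a block $B$, a transcript $r$ and $y\in\mathbb F_2^{|r|}$, define the unconditional probabilities

$$v_B(r,y)=\Pr\Big[\sum_{j\in B}a_j^r(X_j)=y\Big],\qquad w_B(r,y)=\Pr\Big[a_i^r(X_i)+\sum_{j\in B}a_j^r(X_j)=y\Big].$$

Let $z=(z_J,z_L,z_U)$ satisfy $z_J+z_L+z_U=r$. By (1) and independence,

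$$\Pr[R=r,Z=z\mid X_i=x]=\prod_B v_B(r,z_B+a_i^r(x)).$$

Now consider a second experiment, with $n+2$ participants. Agent $i$ is replaced by three independent copies of itself, one in each block. The analogue of (1) holds in this experiment. Hence the probability that it stops with transcript $r$ and block sums $z$ is

$$Q(r,z)=\prod_Bw_B(r,z_B).$$

These events are disjoint, so the total mass of $Q$ is at most 1. Gibbs' inequality gives $H(R,Z)\le-\mathbb E\log Q(R,Z)$, and therefore

$$I(X_i;R,Z)\le\sum_B\mathbb E\log\frac{v_B(R,Z_B+V_i)}{w_B(R,Z_B)}.$$

It remains to identify the summands. Let $\pi$ be the probability that the vectors $a_j^r(X_j)$ with $j\notin B\cup\{i\}$ sum to $r+y$. By (1),

$$\Pr[R=r,Z_B=y\mid X_i=x]=\pi\, v_B(r,y+a_i^r(x)),\qquad \Pr[R=r,Z_B=y]=\pi\,w_B(r,y).$$

The factor $\pi$ cancels in the ratio, so the summand for $B$ is $I(X_i;R,Z_B)$. ∎

We use Lemma 2 in two averaged forms.

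**Lemma 3.** Let $i$ be uniformly random.

(a) Let $0\le u\le n-1$. There is a random split in which $U$ is a uniformly random set of $u$ other agents and

$$\mathbb E\, I(X_i;Z_J,Z_L\mid R,Z_U)\le \frac{2k}{n-u}.$$

(b) There is a random split with

$$\mathbb E\, I(X_i;Z_J,Z_L,Z_U\mid R)\le\frac{9k}{2n-3}.$$

*Proof.* In both cases we choose the block sizes and then take a uniformly random split with those sizes.

For (a), subtract $\ell(i,U)$ from both sides of Lemma 2. The information in question is then at most $\ell(i,J)+\ell(i,L)$. Take $|J|$ uniform on $\{0,\dots,n-1-u\}$. Then $|L|$ is uniform on the same set, and Lemma 1 bounds the mean of each term by $k/(n-u)$.

For (b), write $n-1=3h+\rho$ with $\rho\in\{0,1,2\}$. Take $|J|$ uniform on $\{0,\dots,2h\}$, and let $|L|=(|J|+h)\bmod(2h+1)$. Then $|U|-\rho$ equals $2h-2|J|$ when $|J|\le h$, and $4h+1-2|J|$ otherwise. Thus each of the three sizes is uniform on $2h+1$ values. Lemmas 1 and 2 give the bound $3k/(2h+1)$, and $2h+1\ge(2n-3)/3$. ∎

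To bound these quantities from below, we use the standard variational inequality for relative entropy. Let $C,A,S$ be discrete random variables. Let $C'$ be drawn from the distribution of $C$ given $S$, using fresh randomness. Then for every bounded function $F\ge1$,

$$I(C;A\mid S)\ge\mathbb E\log F(C,A,S)-\log\mathbb E\,F(C',A,S). \tag{4}$$

## 5 Proof of the Lower Bound for the Tally

An *$r$-type* of agent $j$ is a pair $(b,a_j^r(x))$, where $x$ is a local state of $j$ with message bit $b$. An *$r$-run* assigns an $r$-type to each agent so that the vectors sum to $r$. By (1), every $r$-run arises from an actual run with transcript $r$. So if $r$ is conclusive, all $r$-runs have the same tally.

Fix $i$, a split, a transcript $r$, and vectors $z_J,z_L,z_U$ that sum to $r$. We need three definitions.

- $\Gamma$ is the set of types that $i$ has in $r$-runs with $(Z_J,Z_L,Z_U)=(z_J,z_L,z_U)$.
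- A *configuration* assigns $r$-types to $U\cup\{i\}$ so that the vectors sum to $z_U$.
- Let $j\in U$, and let $c$ be a configuration in which the bits of $i$ and $j$ differ. A *$j$-swap* of $c$ is a configuration that agrees with $c$ outside $\{i,j\}$ and in which these two bits are exchanged.

Intuitively, anonymity provides swaps with many different partners $j$. The next lemma shows that certainty about the tally allows at most one of these partners to be compatible with $z_J$ and $z_L$.

**Lemma 4.** Let $r$ be conclusive. For each configuration $c$, there is at most one $j\in U$ such that some $j$-swap of $c$ gives $i$ a type in $\Gamma$.

*Proof.* Suppose that a $j$-swap $c'$ and an $l$-swap $c''$ both do so, where $j\ne l$. Let the types of $i$ in $c,c',c''$ be $(1-\beta,v)$, $(\beta,v')$ and $(\beta,v'')$. In $c$, both $j$ and $l$ have bit $\beta$.

Let $w'$ and $w''$ be $r$-runs witnessing that $(\beta,v')$ and $(\beta,v'')$ lie in $\Gamma$. In both runs, the vectors of $J\cup\{i\}$ sum to $z_J$. Hence replacing this part of $w'$ by the same part of $w''$ gives an $r$-run. Since $r$ is conclusive and $i$ has bit $\beta$ in both runs, $J$ contains the same number of 1's in $w'$ as in $w''$.

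Now assign types by using $c$ on $U\cup\{i\}$ and $w'$ on $J\cup L$. The vectors sum to

$$z_U+(z_J+v')+(z_L+v')=r,$$

so this is an $r$-run. Make three changes to it.

1. Give $j$ its type in $c'$. This adds $v+v'$ to the sum.
2. Give $l$ its type in $c''$. This adds $v+v''$.
3. Give the agents of $J$ their types in $w''$. This adds $v'+v''$.

The three additions cancel, so the result is again an $r$-run. The first two changes each turn a bit $\beta$ into $1-\beta$, and the third leaves the tally unchanged. We have two $r$-runs whose tallies differ by 2, a contradiction. ∎

**Theorem 1.** Suppose that a protocol has cost $k$ and anonymity defect $\varepsilon$, and that its transcript is conclusive with probability $p$. Then for every integer $1\le u\le n-1$,

$$k\ge\frac{n-u}{2}\Big((p-\varepsilon)\log\big(1+\tfrac u2\big)-2\Big).$$

In particular, $k\ge\frac{p-\varepsilon}{2}\,n\log n-O(n\log\log n)$, with an absolute implied constant.

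*Proof.* Fix $i$ and a split with $|U|=u$. Put $S=(R,Z_U)$ and $A=(Z_J,Z_L)$, and let $C$ be the actual configuration of $U\cup\{i\}$.

By (2), $X_{J\cup L}$ is independent of $X_{U\cup\{i\}}$ given $S$. Since $A$ is a function of $(R,X_i,X_{J\cup L})$, it follows that $I(X_U;A\mid X_i,S)=0$. As $C$ is a function of $(R,X_{U\cup\{i\}})$, we obtain

$$I(C;A\mid S)\le I(X_i;A\mid S). \tag{5}$$

We bound the left side using (4).

*The test function.* Fix a value $s$ of $S$ and an agent $j\in U$. Consider the configurations in which $b_i\neq b_j$. Group them into *classes* according to the pair $(b_i,b_j)$ and the types outside $\{i,j\}$. The $j$-swaps of any member of a class $K$ form the opposite class $K^*$, which may be empty.

For $c\in K$ put

$$\kappa_j(c,s)=\min\Big\{1,\frac{\Pr[C\in K^*\mid s]}{\Pr[C\in K\mid s]}\Big\}.$$

Put $\kappa_j(c,s)=0$ if the denominator vanishes or if $b_i=b_j$ in $c$. Let $g=\sum_{j\in U}\kappa_j$.

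A value $(a,s)$ of $(A,S)$ determines $r$ and $\Gamma$. Define $F(c,a,s)=1+g(c,s)$ if $r$ is conclusive and the type $c_i$ of $i$ lies in $\Gamma$. Define $F(c,a,s)=1$ otherwise.

*The resampled configuration.* Fix $(a,s)$ with $r$ conclusive. Call a class *marked* if some member gives $i$ a type in $\Gamma$. For each $j$,

$$\sum_{c:\,c_i\in\Gamma}\Pr[C=c\mid s]\,\kappa_j(c,s)\le\sum_{K\text{ marked}}\Pr[C\in K^*\mid s].$$

The right side is the probability, given $s$ alone, that some $j$-swap of $C$ gives $i$ a type in $\Gamma$. By Lemma 4, these events are disjoint for different $j$. Summing over $j$ gives

$$\mathbb E\,F(C',A,S)\le2. \tag{6}$$

*The actual configuration.* The actual type of $i$ always lies in $\Gamma$. So $F(C,A,S)=1+g(C,S)$ whenever $R$ is conclusive. We show that $g(C,S)$ is typically about $u/2$.

Let $W$ consist of $S$ and the types of $U\setminus\{j\}$. Since $Z_U=R+\sum_{m\in J\cup L}V_m$, the variable $W$ is a function of $(R,X_{\mathit{Agt}\setminus\{i,j\}})$. Pairing each class with its opposite, we obtain

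$$\mathbb E\big[\mathbf 1_{b_i\ne b_j}-\kappa_j\big]=\sum_w\big|\Pr[W=w,\,(b_i,b_j)=(0,1)]-\Pr[W=w,\,(b_i,b_j)=(1,0)]\big|\le\frac{\varepsilon_{ij}}2.$$

Let $N$ be the number of $j\in U$ with $b_j\ne b_i$, and let $\bar\varepsilon=\frac1u\sum_{j\in U}\varepsilon_{ij}$. Then $g\le N$ and $\mathbb E[N-g]\le u\bar\varepsilon/2$. Moreover, $N$ is binomial with parameters $u$ and $\frac12$, so $\mathbb E(u/2-N)_+\le\sqrt u/4$. Hence

$$\mathbb E\Big(1-\frac{2g}{u}\Big)_+\le\bar\varepsilon+\frac1{2\sqrt u}.$$

By concavity, $\log(1+g)\ge\min\{1,2g/u\}\log(1+u/2)$. Using also $\log(1+u/2)\le2\sqrt u$, we get

$$\mathbb E\log F(C,A,S)\ge(p-\bar\varepsilon)\log(1+u/2)-1. \tag{7}$$

*Averaging.* By (4)–(7),

$$I(X_i;A\mid S)\ge(p-\bar\varepsilon)\log(1+u/2)-2.$$

Average this over the random agent and split of Lemma 3(a). The mean of $\bar\varepsilon$ is $\varepsilon$, and the first claim follows. The second claim is trivial if $p\le\varepsilon$. Otherwise, for large $n$, take $u=\lceil n/\log n\rceil$. ∎

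The asymptotic bound also holds when $p$ is merely the probability that one fixed agent, say agent $n$, knows the tally. To see this, condition on $X_n$ and add that agent's contributions to those of agent 1. This gives a protocol for $n-1$ agents whose transcript is conclusive exactly when agent $n$ knows the tally. Its defect, averaged over $X_n$, is at most $\varepsilon n/(n-2)$. The inequality of Theorem 1 is linear in $k$, $p$ and $\varepsilon$, so it survives the averaging.

## 6 Speculative and Conservative Slot Protocols

For slot protocols we can allow conflicts, and we can weaken the adversary. If $i$ is the sole holder of a slot, then $Z_J$, $Z_L$ and $Z_U$ all have a 1 in that slot. A slot not held by $i$ can look the same only if it has a holder in every block. Thus it is three-way clashes that limit the leak.

**Theorem 2.** Every slot protocol with $q>0$ satisfies

$$\text{(a)}\quad k\ge\frac{t+1}2\;q\log\frac{q}{e(\delta+\gamma_t)}\qquad\text{for }0\le t\le n-1,$$

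$$\text{(b)}\quad k\ge\frac{2n-3}9\;q\log\frac{q}{e(2\delta+\gamma_0)}.$$

*Proof.* (a) Let $\lambda=q/(\delta+\gamma_t)$. We may assume that $\lambda>1$. Fix $i$ and a split in which $T=J\cup L$ has size $t$, and put $S=(R,Z_U)$ and $A=(Z_J,Z_L)$.

Call $\sigma$ a *hit* if it is a slot in which both $Z_J$ and $Z_L$ have a 1. Apply (4) with $C=\sigma_i$, taking $F=\lambda$ on hits and $F=1$ otherwise. Write $\sigma'$ for the resampled slot. Since $\sigma_i$ is a function of $(X_i,R)$, and $\log(1+x)\le x\log e$, we get

$$I(X_i;A\mid S)\ge\Pr[i\text{ is a sole holder}]\log\lambda-\lambda\Pr[\sigma'\text{ is a hit}]\log e. \tag{8}$$

If $\sigma'$ is a hit, there are two cases.

- *$\sigma'=\sigma_i$.* The variable $S$ is a function of $(R,X_T)$, so $\sigma'$ is a randomized guess available to $T$. On average this case has probability at most $\gamma_t$.

- *$\sigma'\neq\sigma_i$.* Then $\sigma'$ has a holder in $J$ and a holder in $L$. By (2), the triples $(\sigma',R,X_T)$ and $(\sigma_i,R,X_T)$ have the same distribution. So this case is at most as likely as $\sigma_i$ having a holder in $J$ and a holder in $L$. On average that probability is at most $\delta$.

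Average (8) using Lemma 3(a), with $u=n-1-t$. This gives

$$\frac{2k}{t+1}\ge q\log\lambda-\lambda(\delta+\gamma_t)\log e=q\log\frac\lambda e.$$

(b) Take $\lambda=q/(2\delta+\gamma_0)$, again assumed to exceed 1. Put $S=R$ and $A=(Z_J,Z_L,Z_U)$. A hit is now a slot in which all three vectors have a 1. Inequality (8) holds as before.

If $\sigma'$ is a hit, then either $\sigma'=\sigma_i$ or $\sigma'$ has at least three holders. The first case has average probability at most $\gamma_0$.

For the second, let $N_s$ be the number of holders of slot $s$. The probability of this case, averaged over $i$, is at most

$$\frac1n\,\mathbb E\sum_s\mathbb E[N_s\mid R]\,\Pr[N_s\ge3\mid R].$$

Put $\theta_s=\mathbb E[N_s\mathbf 1_{N_s\ge3}\mid R]$, so that $\mathbb E\sum_s\theta_s=n\delta$. Each summand is at most $(2+\theta_s)\min\{1,\theta_s/3\}\le2\theta_s$. So the second case has average probability at most $2\delta$. Averaging (8) using Lemma 3(b) completes the proof. ∎

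Part (b) involves no collusion, so it applies in the setting of [1], where only the knowledge of individual agents is considered. It shows that the reticence of the conservative protocol, noted in [1, Section 11], is not peculiar to Chaum's reservation phase.

**Corollary 1.** Fix $c,\beta>0$. A conservative slot protocol with cost at most $cn$ and $\gamma_0\le n^{-\beta}$ has $q=O(1/\log n)$.

*Proof.* There is nothing to prove if $q\le n^{-\beta/2}$. Otherwise, Theorem 2(b) with $\delta=0$ gives $q\,(\frac\beta2\log n-\log e)=O(c)$. ∎

Part (a) limits what can be gained by speculating.

**Corollary 2.** An untraceable slot protocol with cost at most $cn$, where $c>0$, has loss rate

$$1-q\ge\frac{4^{-c}}{64e}-\frac{c+1}n.$$

*Proof.* By untraceability, a coalition $T$ of size $t$ has one guess that is optimal for all $n-t$ remaining agents. The slot guessed has at most two holders unless it is a clash of three or more. Averaging over $T$ gives

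$$\gamma_t\le\delta+\frac2{n-t}. \tag{9}$$

The claim is immediate if $1-q\ge1/(c+2)$, so assume that $q>(c+1)/(c+2)$. Take $t=\lfloor cn/(c+1)\rfloor$. Then $2k/(t+1)\le2(c+1)$ and $n-t\ge n/(c+1)$. Theorem 2(a) gives

$$\log\frac q{e(\delta+\gamma_t)}\le2(c+2).$$

Since $q>\frac12$, it follows that $\delta+\gamma_t\ge4^{-c}/(32e)$. On the other hand, (9) gives $\delta+\gamma_t\le2(1-q)+2(c+1)/n$. ∎

## 7 A Matching Protocol

It is noted in [1] that a three-way clash sometimes reveals itself during transmission, when an agent sees a result that differs from its own bit. The following protocol provokes this event repeatedly.

The protocol maintains a public list of disjoint *groups*, each with an odd number of members. An agent knows which group it belongs to, if any. An agent in no group is *free*. Initially all agents are free. Let $h$ be $n$ minus the number of groups, a quantity known to all.

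> For $\tau=1,2,\dots$, while $h>0$, perform stage $\tau$:
>
> 1. *Knock-out.* Run one round for each group, in which its members contribute fresh fair coins. A member whose coin differs from the result becomes free.
> 2. *Reservation.* Let $M$ be the least power of two with $M\ge2^\tau h$. Run $M$ rounds. Each free agent contributes 1 in one of them, chosen uniformly. For each round with result 1, the agents that chose it form a new group.
>
> Finally, run one slot for each group, in which its members contribute their messages.
>
> **Figure 1.** The knock-out protocol. All unspecified contributions are 0.

Among an odd number of bits, an odd number are equal to their exclusive-or. So a knock-out round leaves its group with an odd number of members, as required.

**Theorem 3.**

(a) The knock-out protocol has cost at most $\frac12n\log n+O(n)$. It has $p=1$ and $\varepsilon=0$. As a slot protocol it is conservative and untraceable, with $q=1$.

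(b) For every $c>0$ there is an untraceable slot protocol with cost at most $cn$ and loss rate $O(4^{-c})$, with an absolute implied constant.

*Proof.* When $h=0$ there are $n$ disjoint nonempty groups. So every agent is alone in a group, and the final slots publish all the messages. The agents run the same program with identically distributed coins, so exchanging two local states leaves the transcript unchanged. This gives all the claims of (a) except the cost.

Let $f$ be the number of free agents. Let $\Delta=\sum_G\binom{|G|}3$, summed over the groups, and put $\Phi=f+2\Delta$. Since group sizes are odd,

$$h=f+\sum_G(|G|-1)\le\Phi.$$

Also, $\Phi=0$ when $h=0$.

Consider stage $\tau$. A triple within a group survives the knock-out only if its three coins agree, which has probability $\frac14$. The knock-out does not change $h$, so at most $h$ agents take part in the reservation. In expectation, at most $h^2/M\le2^{-\tau}h$ of them remain free, and they form at most $h^3/(6M^2)\le4^{-\tau}h/6$ new triples.

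Write $\Phi_\tau$ for the value after stage $\tau$, with $\Phi_0=n$ and with value 0 after termination. Conditionally on the state before stage $\tau$,

$$\mathbb E\,\Phi_\tau\le\frac\Delta2+\Big(2^{-\tau}+\frac{4^{-\tau}}3\Big)h\le\Big(\frac14+2^{1-\tau}\Big)\Phi_{\tau-1}.$$

Hence

$$\mathbb E\,\Phi_\tau\le\Lambda n4^{-\tau},\qquad\text{where }\Lambda=\prod_{m\ge1}(1+2^{3-m})<\infty.$$

Stage $\tau$ is therefore executed with probability at most $\min\{1,\Lambda n4^{1-\tau}\}$. So the expected number of stages is at most $\frac12\log n+O(1)$, and each knock-out takes at most $n$ rounds. The reservations take at most

$$\sum_{\tau\ge1}2^{\tau+1}\Lambda n4^{1-\tau}=8\Lambda n$$

rounds in expectation, and there are $n$ final slots. This proves (a).

For (b), proceed to the final slots after at most $\tau$ stages. The cost is at most $(\tau+8\Lambda+1)n$. At most $f+3\Delta\le\frac32\Phi_\tau$ agents are not sole holders, so the loss rate is at most $\frac32\Lambda4^{-\tau}$. Take $\tau=\lfloor c-8\Lambda-1\rfloor$ if this is positive, and use the empty protocol otherwise. ∎

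Part (b) matches Corollary 2 up to a constant factor once $n\ge128e(c+1)4^c$.

Part (a) matches Theorem 1 for all $0\le\varepsilon\le p\le1$. Let the agents make a public random choice, at a cost of two rounds. With probability $p-\varepsilon$ they run the knock-out protocol. With probability $\varepsilon$ they announce their bits in turn, and otherwise they stop. The cost is at most $\frac{p-\varepsilon}2n\log n+O(n)$.

Similarly, running the knock-out protocol with probability $\Theta(1/\log n)$ attains the bound of Corollary 1, with $\gamma_0\le1/n$.

Three features of the setting of Theorem 1 are needed for its conclusion.

- **Collusion.** If anonymity is required only against single agents, $O(n)$ rounds suffice for the tally. Each agent shares its bit among three fixed agents, who evaluate a linear-size counting circuit by the protocol of [2] over $\mathbb F_4$. This uses $O(n)$ private bits. By Corollary 1, conservative slot protocols have no comparable saving.

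- **Probabilistic anonymity.** Let agent $i$ request slot $i$ with probability $1-n^{-2}$, and a uniformly random one of $n$ slots otherwise. If all the results are 1 the agents transmit, and if not they run the knock-out protocol. The cost is $2n+O(\log n)$, and the set of runs is invariant under permutations of the agents. The protocol is thus anonymous in the possibilistic sense, although an observer can almost always name every sender.

- **Binary rounds.** A single round of addition modulo $n+1$ computes the tally.

## 8 Related Work

The DC protocol and slot reservation are due to Chaum [4]. The abstraction used here and the distinction between speculative and conservative transmission are taken from Al-Bataineh and van der Meyden [1], who analyse the fixed two-phase protocol for three to five agents.

Several improvements to the reservation phase have been proposed. Bos and den Boer [3] use power sums. Waidner [9] describes techniques that use addition in larger groups. In the footprint scheduling of Krasnova, Neikes and Schwabe [7], agents repeatedly write random strings into their slots in order to detect clashes. Our knock-out round is a one-bit relative of that idea, and we make no claim to the idea itself. We do not know of lower bounds in this literature that apply to arbitrary reservation protocols.

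Sağlam [8] proves that deciding whether a string has Hamming weight $m$ requires randomized parity decision trees of size $2^{\Omega(m\log m)}$. When all agents run the same program, a DC round is a parity query about the collection of their local states, so his work already exhibits an $n\log n$ barrier in that case. His proof inserts a backward and a forward step into a random walk. This corresponds to the two extra copies of an agent in Lemma 2.

The results differ in scope. His theorem tolerates two-sided error, which Theorem 1 does not. Ours allow each agent its own program, so that a round can query a named agent directly. Lemma 4 is the step that obtains a lower bound in this setting from anonymity alone.

Lower bounds for private addition, such as that of Chor and Kushilevitz [5], count point-to-point messages. They do not apply when a secure exclusive-or of all the agents has unit cost. Dester [6] obtains $n\log n$ scaling laws for acquiring a collision-free schedule through slotted ALOHA. That work analyses a particular method on a different channel.

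## 9 Conclusion

We have determined how far the two-phase protocol can be improved by other uses of binary DC rounds, for agents with independent initial states. Under Chaum's anonymity guarantee, certainty about the tally costs $(\frac12+o(1))\,n\log n$ rounds. If untraceable slot protocols are allowed to speculate, each further round per agent buys a factor of four in the loss rate, up to a constant overall and for large $n$. Giving the agents different programs does not help in either case.

Some questions remain. The second-order term for the tally is determined only to within $O(n\log\log n)$. For conflict-free slots for all agents, with $\gamma_0=O(1/n)$ and no collusion, the coefficient of $n\log n$ lies between $\frac29$ and $\frac12$. Finally, Theorem 1 concerns knowledge of the tally, and we do not know whether it extends to protocols that announce a wrong tally with constant probability.

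## References

1. O. I. Al-Bataineh and R. van der Meyden. Abstraction for epistemic model checking of Dining Cryptographers-based protocols. arXiv preprint, October 2010.
2. M. Ben-Or, S. Goldwasser and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *STOC*, 1988.
3. J. Bos and B. den Boer. Detection of disrupters in the DC protocol. In *EUROCRYPT*, 1989.
4. D. Chaum. The dining cryptographers problem: unconditional sender and recipient untraceability. *Journal of Cryptology*, 1:65–75, 1988.
5. B. Chor and E. Kushilevitz. A communication-privacy tradeoff for modular addition. *Information Processing Letters*, 45, 1993.
6. P. S. Dester. Collision-free schedule acquisition through slotted ALOHA: scaling laws and fluctuations. arXiv:2609.09934, 2026.
7. A. Krasnova, M. Neikes and P. Schwabe. Footprint scheduling for Dining-Cryptographer networks. In *Financial Cryptography and Data Security*, LNCS 9603, pages 385–402, 2017.
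8. M. Sağlam. Near log-convexity of measured heat in (discrete) time and consequences. In *FOCS*, 2018. arXiv:1808.06717.
9. M. Waidner. Unconditional sender and recipient untraceability in spite of active attacks. In *EUROCRYPT*, 1989.
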